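\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\AUC}{AUC}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Polynomial Time Algorithm for Agnostic AUC and ROC Maximization from Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the ROC curve (AUC) is usually maximized through a convex surrogate, which need not come close to the best linear score when the labels are arbitrary. With independent examples, coming within $\epsilon$ of that score in time polynomial in $1/\epsilon$ and the dimension $d$ is as hard as detecting sparse noisy parities. Even with label queries, the best known algorithm for the related problem of agnostically learning Gaussian halfspaces takes time $\poly(d)2^{\poly(1/\epsilon)}$. In this paper, we develop \textsc{WalkROC}, which matches the AUC of the best linear score in polynomial time by passively observing one labeled random walk. It applies to Gaussian features with any constant positive autocorrelation, and to the standard random walk on any product distribution. If the Gaussian walk is slow, or the coordinates are updated in cyclic order, the output matches the entire ROC curve of every linear score. In particular, halfspaces are agnostically learnable with queries in time $\poly(d,1/\epsilon)$ under every product distribution.
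\end{abstract}

\section{Introduction}

Many detection problems have far more negative than positive examples. A stream of sensor readings, for instance, may contain a few faults among long stretches of normal operation, so a detector that never raises an alarm is almost always right. Such a detector is better judged by its ROC curve, or by the area under that curve (AUC) \citep{hanley}.

Scalable algorithms for AUC maximization fit a linear score by minimizing a convex pairwise loss \citep{ying,natole}. Such losses can be consistent over all measurable scores \citep{gao}, but this does not compare the fitted linear score with the best one. Finding the best one exactly is NP-hard \citep{zhou}. This leads to the \emph{agnostic} problem. With no assumption on the labels, find an efficiently computable score that is within $\epsilon$ of the best linear score.

The agnostic problem is best understood for classification, which concerns a single point of the ROC curve. From independent examples, polynomial regression takes time $d^{O(1/\epsilon^2)}$ for Gaussian features \citep{kkms,dkn} and $d^{\poly(1/\epsilon)}$ for product distributions \citep{bow}. The Gaussian bound is optimal for statistical query algorithms \citep{dkpz}. Polynomial time is also unlikely for the AUC, as we explain in Section~\ref{sec:complexity}.

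Stronger access to the data helps. With label queries, \citet{gkm} learn functions of a few halfspaces under product distributions on the cube, but they require noiseless labels. \citet{dkktz} learn Gaussian halfspaces agnostically with queries in time $\poly(d)2^{\poly(1/\epsilon)}$. They also give evidence against polynomial dependence on $1/\epsilon$, but only for learners that must output a halfspace.

Between independent examples and queries lies the random walk model, in which the learner is passive and consecutive examples are correlated \citep{bfh}. DNF formulas \citep{bmos} and juntas \citep{arpe,jw} can be learned in this model by locating large Fourier coefficients. That approach does not suit a dense linear score, whose spectrum is spread over very many small coefficients. To our knowledge, it has been open whether the best linear score can be matched in time $\poly(d,1/\epsilon)$, in AUC or in accuracy, from random walks or even from queries.

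In this paper, we give such an algorithm, \textsc{WalkROC}. It writes an example as a sequence of independent hidden variables, chosen so that two states of the walk look like two examples that share part of their randomness. It then passes along the sequence and retains a small space of functions at each step. Several ingredients are known:
\begin{itemize}
\item Our pair estimator is a matrix form of the estimator of \citet{km}.
\item Successive truncation underlies the tensor-train decomposition \citep{oseledets}, matrix product state tomography \citep{cramer} and implicit moment estimation \citep{liuli,dk}. The closest antecedent of our Lemma~\ref{lem:sweep} is the improper agnostic learner for quantum states of \citet{bakshi}.
\item The outer loop is boosting for calibrated multiaccuracy \citep{hkrr,ghkrw}.
\end{itemize}
Our contribution is the reduction of ranking to this kind of truncation, and the constructions that carry it out on passive data with polynomial variance.

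\section{AUC formulation}

Let $x\sim\mu$ on $\R^d$ and $y\in\{0,1\}$. The function $f(x)=\Pr(y=1\mid x)$ is arbitrary, and $p=\E f\in(0,1)$. For a score $s:\R^d\to\R$, $\AUC(s)$ is the probability that a random positive example scores above an independent random negative one, with ties counted as one half. The \emph{rank} of $x$ is
\[
r_s(x)=\mu\{s<s(x)\}+\tfrac12\mu\{s=s(x)\}.
\]
For $\alpha\in[0,1]$, let $\phi_{s,\alpha}=\lambda\one[s\ge b]+(1-\lambda)\one[s>b]$, where $b\in[-\infty,\infty]$ and $\lambda\in[0,1]$ are chosen so that $\E\phi_{s,\alpha}=\alpha$. This test flags the top $\alpha$ fraction of the population. Its \emph{gain} is
\[
G_s(\alpha)=\E[f\phi_{s,\alpha}].
\]
Its true positive rate is $G_s(\alpha)/p$, its false positive rate is $(\alpha-G_s(\alpha))/(1-p)$, and its classification error is $p+\alpha-2G_s(\alpha)$. We have $r_s=\int_0^1\phi_{s,\alpha}\,d\alpha$ almost surely, and hence
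\begin{equation}\label{eq:auc}
\int_0^1G_s(\alpha)\,d\alpha=\E[fr_s]=\frac{p^2}{2}+p(1-p)\AUC(s).
\end{equation}

A score $\hat s$ is \emph{$\epsilon$-optimal in area} for a class if $\int G_{\hat s}\ge\int G_s-\epsilon$ for every $s$ in the class. By \eqref{eq:auc}, this says that $\AUC(\hat s)\ge\AUC(s)-\epsilon/(p(1-p))$. It is \emph{$\epsilon$-optimal everywhere} if $G_{\hat s}(\alpha)\ge G_s(\alpha)-\epsilon$ for all such $s$ and all $\alpha$. We consider linear scores $w\cdot x$, and the larger class of \emph{additive} scores $\sum_js_j(x_j)$ in which each $s_j$ is monotone.

The learner observes one trajectory of a stationary Markov chain with marginal $\mu$. Given the trajectory, the labels are independent with means $f(x)$. This includes deterministic labels. We consider three walks.
\begin{itemize}
\item \emph{Diffusion.} Here $\mu=N(0,I)$. A step replaces $x$ by $\rho x+\sqrt{1-\rho^2}\,g$, where $g\sim N(0,I)$ is fresh and $\rho\in(0,1)$ is known.
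\item \emph{Systematic scan.} Here $\mu$ is an unknown product distribution. A step redraws one coordinate from its marginal, in the cyclic order $1,\dots,d$.
\item \emph{Random scan.} This is the same, except that the coordinate is chosen uniformly at random and its index is observed. On the uniform cube it is the walk of \citet{bmos}.
\end{itemize}
For the scans, we first assume that each axis is partitioned into at most $m\ge2$ intervals of known mass, called \emph{cells}, and that each cell is a single point or has mass at most $\beta$. Section~\ref{sec:proof} removes this assumption. Running time counts steps of the walk and operations on real numbers. Gaussian sampling and symmetric eigendecomposition are treated as polynomial time primitives. Norms of functions are $L^2$ norms.

\section{Method}\label{sec:method}

We maintain a predictor $\hat f:\R^d\to[0,1]$ and look for a function that correlates with the residual $Y=y-\hat f(x)\in[-1,1]$. The search runs along a \emph{chain}, which consists of:
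\begin{itemize}
\item independent \emph{sites} $\xi=(\xi_1,\dots,\xi_T)$, computed from $x$ and from auxiliary randomness $\omega$ that is independent of $(x,y)$;
\item for each $t$, a space $H_t$ spanned by at most $M$ known real orthonormal functions of $\xi_t$;
\item for each $t<T$, a random variable $Z_t$, which need not be observed.
\end{itemize}
A \emph{pair at cut $t$} consists of two copies $(\xi_{\le t},Y)$ and $(\xi'_{\le t},Y')$, drawn independently from the conditional law given a common $Z_t$. For $u\in H_{\le t}=H_1\otimes\dots\otimes H_t$, define
\begin{equation}\label{eq:Q}
Q_t(u)=\E\big|\E[Yu\mid Z_t]\big|^2=\E\big[YY'u(\xi_{\le t})\overline{u(\xi'_{\le t})}\big].
\end{equation}
The algorithm uses real functions only, while the analysis allows complex coefficients. The space $H_{\le t}$ can have exponential dimension. Algorithm~\ref{alg:sweep} therefore estimates $Q_t$ only on extensions of the functions retained at the previous cut.

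\begin{algorithm}[h]
\caption{\textsc{Sweep}}\label{alg:sweep}
\textsc{Input} A chain, and parameters $\gamma,\delta_0\in(0,1)$ and $\Lambda\ge1$\\
\textsc{Initialize} $\tau=\gamma^2/(48\Lambda^2T)$, $D=\lceil M\Lambda/\tau\rceil$, $n=\lceil D^2\Lambda T/(\tau^2\delta_0)\rceil$, $V_0=\mathrm{span}\{1\}$
\begin{algorithmic}
\For{$t=1,\dots,T-1$}
\State Let $\mathbf b$ be the vector of orthonormal product basis functions of $U_t=V_{t-1}\otimes H_t$
\State Average $YY'\mathbf b(\xi_{\le t})\mathbf b(\xi'_{\le t})^\top$ over $n$ fresh pairs at cut $t$, and symmetrize to get $\hat Q_t$
\State Let $V_t\subseteq U_t$ be spanned by the orthonormal eigenvectors of $\hat Q_t$ with eigenvalue at least $2\tau$
\If{$\dim V_t>\Lambda/\tau$} \Return $0$ \EndIf
\EndFor
\State Estimate the projection $g$ of $Y$ onto $U_T=V_{T-1}\otimes H_T$ by $\hat g$, averaging each coefficient over $n$ fresh examples
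\State Set $q_0=\clip_{[-1,1]}\big(\gamma\hat g/(8\|\hat g\|)\big)$, or $q_0=0$ if $\hat g=0$
\State Draw $\omega_1,\dots,\omega_n$ and \Return $q(x)=\frac1n\sum_iq_0(\xi(x,\omega_i))$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textsc{WalkROC}}\label{alg:main}
\textsc{Input} $\epsilon,\delta$, and the parameters of Table~\ref{tab}\\
\textsc{Initialize} $\eta=\epsilon/6$, $\kappa=\gamma^2/64$, $\delta_0=\delta\kappa^2/16$, $\hat f\equiv1/2$
\begin{algorithmic}
\For{at most $\kappa^{-2}+1$ rounds}
\State Set $\hat s=\eta\lfloor\hat f/\eta\rfloor$ and $Y=y-\hat f(x)$
\State Let $\mathcal L$ contain the output of \textsc{Sweep} on each chain, and $\pm\one[\hat s\ge v]$ for all $v\in\eta\mathbb Z\cap[0,1]$
\State Estimate $\E[Yq]$ to within $\kappa/4$ for all $q\in\mathcal L$, with total failure probability $\delta_0$
\If{some $q$ has estimate at least $3\kappa/4$} $\hat f\gets\clip_{[0,1]}(\hat f+\kappa q/2)$
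\Else\ \Return $\hat s$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We now specify the chains and explain how each walk supplies pairs.

\paragraph{Diffusion.} Draw independent $\omega^1,\dots,\omega^T\sim N(0,I)$ with average $\bar\omega$, and put $\xi_t=T^{-1/2}x+\omega^t-\bar\omega$. These sites are independent standard Gaussian vectors, and $x=T^{-1/2}\sum_t\xi_t$. Let $H_t$ be the space of affine functions of $\xi_t$.

Fix $t<T$. Put $v=1-t/T$ and $S=T^{-1/2}\sum_{i>t}\xi_i\sim N(0,vI)$. Let $\ell$ be the least integer with $c:=\rho^\ell\le v$, so that $\ell\ge1$ and $c>\rho v$. With a fresh $g'\sim N(0,I)$, set
\begin{equation}\label{eq:Z}
Z_t=\frac cvS+\sqrt{c(1-c/v)}\,g'.
\end{equation}
Then $Z_t\sim N(0,cI)$ and $\mathrm{Cov}(S,Z_t)=cI$, so $Z_t$ is independent of $(\xi_{\le t},x-Z_t)$. Two copies $x,x'$ that are independent given $Z_t$ therefore have the law of two states $\ell$ steps apart. We read two such states with their labels, and draw $(\xi_{\le t},\xi'_{\le t})$ from its Gaussian conditional law given $(x,x')$. The labels depend on the other variables only through $(x,x')$, so the result is a pair at cut $t$.

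\paragraph{Systematic scan.} Take $T=d$, $\xi_t=x_t$ and $Z_t=x_{>t}$. Let $H_t$ consist of the functions of $x_t$ that are constant on cells. The state at the start of a cycle and the state $t$ steps later form a pair at cut $t$.

\paragraph{Random scan.} Here we use color coding \citep{ayz}. Assign each coordinate independently and uniformly to one of the blocks $B_1,\dots,B_T$. Let $\omega=R$ be a uniformly random subset of the coordinates, and put
\[
\xi_t=(x_j,\one[j\in R])_{j\in B_t},\qquad Z_t=(R,x_{R^c}).
\]
The space $H_t$ has the orthonormal basis $\sqrt2\,\one[j\in R]\chi(x_j)$. Here $j\in B_t$, and $\chi$ runs over an orthonormal basis of the mean zero functions of $x_j$ that are constant on cells.

To get a pair, run the walk for a Poisson number of steps with mean $d\ln2$. The set $R$ of redrawn coordinates is uniform, and the two endpoints form a pair at every cut. If no step is taken, then $R$ is empty and all basis functions vanish, so the repeated label is harmless. Each round of Algorithm~\ref{alg:main} uses $\lceil\gamma^{-1}\ln(1/\delta_0)\rceil$ independent colorings for every $T=1,\dots,K$.

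\section{Convergence Analysis}

We begin with two lemmas. They show that a residual correlated with a rank or a threshold is correlated with a product function. Both hold for every real $Y$ with $|Y|\le1$.

\begin{lemma}\label{lem:gauss}
Let $\mu=N(0,I)$, $\eta\le1/2$, $\sigma\in\{1,\eta\}$ and $L=\sigma^{-1}\sqrt{2\ln(1/\eta)}$. Suppose that $|\E[Ye^{i\zeta\cdot x}]|\le\eta^2$ whenever $\|\zeta\|\le L$, and let $s$ be linear. If $\sigma=1$, then $|\E[Yr_s]|\le4\eta$. If $\sigma=\eta$, then $|\E[Y\one[s>b]]|\le4\eta$ for all $b$.
\end{lemma}

\begin{proof}
The case $s=0$ follows by taking $\zeta=0$. So let $s(x)=w\cdot x$ with $\|w\|=1$, and first let $|b|\le1/\eta$. The normal distribution function satisfies
\[
\Phi\Big(\frac{s-b}{\sigma}\Big)=\frac12+\frac1\pi\int_0^\infty e^{-\sigma^2\nu^2/2}\sin(\nu(s-b))\frac{d\nu}{\nu}.
\]
Multiply by $Y$, take expectations, and split the integral in three.
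\begin{itemize}
\item The range $\nu\le\eta^2$ contributes at most $\eta^2\E|s-b|\le2\eta$.
\item The range $\eta^2<\nu\le L$ contributes at most $\eta^2\ln(L/\eta^2)\le4\eta^2\ln(1/\eta)\le2\eta$.
\item The range $\nu>L$ contributes at most $e^{-\sigma^2L^2/2}/(\sigma L)^2\le\eta$.
\end{itemize}
Hence $|\E[Y\Phi((s-b)/\sigma)]|\le\eta^2/2+5\eta/\pi\le2\eta$. The first claim follows because $r_s=\Phi(s)$. For the second, the density of $s$ is at most one, so $\E|\one[s>b]-\Phi((s-b)/\eta)|\le\eta$. If $|b|>1/\eta$, moving $b$ to the nearer of $\pm1/\eta$ changes the indicator with probability at most $\eta$.
\end{proof}

For a product distribution, call $\psi(x)=\prod_j\psi_j(x_j)$ a \emph{wave} if each $\psi_j$ has complex values of modulus one and is constant on cells.

\begin{lemma}\label{lem:product}
There is a number $A\ge1$, depending only on $d$ and $m$, with $A=O(dm\log(dm))$, such that for every additive $s$ and every $b\in\R$,
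\begin{align*}
|\E[Y\one[s>b]]|&\le A\sup_\psi|\E[Y\psi]|+d\beta,\\
|\E[Yr_s]|&\le A\sup_\psi|\E\psi|\,|\E[Y\psi]|+2d\beta,
\end{align*}
where the suprema are over waves.
\end{lemma}

\begin{proof}
By truncation and dominated convergence, we may assume that each $s_j$ is bounded. Let $s_j^+$ equal the supremum of $s_j$ on each cell, and put $s^+=\sum_js_j^+\ge s$. For any level $z$, monotonicity confines the set $\{s_j\le z<s_j^+\}$ to one cell, which is not a single point. So the distribution functions of $s_j$ and $s_j^+$ differ by at most $\beta$. Replacing the independent summands one at a time, we see that those of $s$ and $s^+$ differ by at most $d\beta$. This gives $\E|\one[s^+>b]-\one[s>b]|\le d\beta$ and $r_{s^+}\ge r_s-d\beta$. Both ranks have mean $1/2$, so $\E|r_{s^+}-r_s|\le2d\beta$.

Next we pass to integer weights, as in \citet{muroga}. Treat $b$ and the cell values of the $s_j^+$ as $N\le dm+1$ unknowns. Record the signs of all the quantities $s^+(x)-b$ and $s^+(x)-s^+(x')$ as constraints ``$\ge1$'', ``$=0$'' or ``$\le-1$''. This finite system is feasible by scaling, and its coefficients lie in $\{0,\pm1\}$. Apply Cramer's rule to a minimal face and clear the denominator. This gives integer values $(s^*,b^*)$ of magnitude at most $N!$ that produce the same signs. All the quantities $s^*(x)-b^*$ and $s^*(x)-s^*(x')$ then lie in $[-B,B]$, where $B=2d\,N!$.

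On the cyclic group of order $2B+1$, the Fourier coefficient of an interval at frequency $k$ has modulus at most $1/(2|k|)$ for $0<|k|\le B$. So the moduli of all its coefficients sum to at most $A:=2+\ln B$. Apply this to $\one[z>0]$ and to $J(z)=\frac12(\one[z>0]+\one[z\ge0])$. With the waves $\psi^{(k)}=\exp(2\pi iks^*/(2B+1))$, we get
\[
\one[s^+>b]=\sum_kc_k\psi^{(k)},\qquad
r_{s^+}(x)=\E_{x'}J(s^*(x)-s^*(x'))=\sum_kc_k'\,\overline{\E\psi^{(k)}}\,\psi^{(k)}(x),
\]
where $\sum|c_k|\le A$ and $\sum|c'_k|\le A$. Both bounds follow.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm}
Let $\epsilon,\delta\in(0,1/2)$, and let $f$ be arbitrary. With probability at least $1-\delta$, \textsc{WalkROC} returns a score $\hat s$ with the following guarantee.
\begin{enumerate}
\item Under diffusion, $\hat s$ is $\epsilon$-optimal in area for linear scores, in time $\poly(d,\epsilon^{-1/\rho},\frac1{1-\rho},\frac1\delta)$.
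\item Under diffusion with $1-\rho\le\epsilon^2$, $\hat s$ is $\epsilon$-optimal everywhere for linear scores, in time $\poly(d,\frac1\epsilon,\frac1{1-\rho},\frac1\delta)$.
\item Under systematic scan, $\hat s$ is $\epsilon$-optimal everywhere for additive scores, in time $\poly(d,\frac1\epsilon,\frac1\delta)$.
\item Under random scan, $\hat s$ is $\epsilon$-optimal in area for additive scores, in time $\poly(d,\frac1\epsilon,\frac1\delta)$.
\end{enumerate}
The score is a deterministic function of $x$ and can be evaluated within the same time bound.
\end{theorem}

Table~\ref{tab} gives the parameters. To prove the theorem, we first show that the estimates in \textsc{Sweep} are accurate. We then bound what it discards, and finally apply this bound to each walk.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Walk & $\gamma$ & $T$ & $M$ & $\Lambda$\\
\midrule
Diffusion & $\eta^2$ & $\lceil8L^4/\gamma^2\rceil$ & $d+1$ & $\eta^{-(1-\rho)/(\rho\sigma^2)}$\\
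Systematic scan & $\gamma_0$ & $d$ & $m$ & $1$\\
Random scan & $e^{-K}\gamma_0/(4K+4)$ & $1,\dots,K$ & $dm$ & $2^K$\\
\bottomrule
\end{tabular}
\caption{Parameters. We take $\sigma=1$ in part 1 and $\sigma=\eta$ in part 2, with $L$ as in Lemma~\ref{lem:gauss}. For the scans, $\beta=\eta/d$, $\gamma_0=\eta/A$ and $K=\lceil2\log_2(2/\gamma_0)\rceil$.}\label{tab}
\end{table}

\subsection{Bounding the variance}

Call a chain \emph{$\Lambda$-regular} if, for each $t<T$, almost surely $\E[|u|^2\mid Z_t]\le\Lambda\|u\|^2$ for all $u\in H_{\le t}$.

The diffusion and systematic scan chains are $1$-regular, because $\xi_{\le t}$ is independent of $Z_t$. In a random scan chain, condition on $Z_t$. Each product basis function of $H_{\le t}$ then either vanishes or equals $2^{t/2}$ times a function of $x_R$, and these functions of $x_R$ are orthonormal. So this chain is $2^K$-regular.

\begin{lemma}\label{lem:var}
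On a $\Lambda$-regular chain, the following hold with probability at least $1-\delta_0$. For every $t<T$, we have $\dim V_t\le\Lambda/\tau$, and $Q_t(u)\le3\tau\|u\|^2$ for all $u\in U_t$ orthogonal to $V_t$. Moreover, $\|\hat g-g\|\le\tau$.
\end{lemma}

\begin{proof}
Condition on the data used before cut $t$, so that $U_t$ is fixed and has dimension at most $D$. By \eqref{eq:Q}, $\hat Q_t$ is an unbiased estimate of the matrix of $Q_t$ on $U_t$. For any two basis functions,
\[
\E\big[(YY'b_i(\xi_{\le t})b_j(\xi'_{\le t}))^2\big]\le\E\big[\E[b_i^2\mid Z_t]\,\E[b_j^2\mid Z_t]\big]\le\Lambda.
\]
The expected squared Frobenius error is thus at most $D^2\Lambda/n$. By Markov's inequality, the error in operator norm exceeds $\tau$ with probability at most $\delta_0/T$. Otherwise $Q_t(u)\ge\tau\|u\|^2$ on $V_t$, and $Q_t(u)\le3\tau\|u\|^2$ on its orthogonal complement in $U_t$.

For every unit vector $a$, regularity gives $|a\cdot\E[Y\mathbf b\mid Z_t]|^2\le\Lambda$. Hence the trace of $Q_t$ on $U_t$, which equals $\E\|\E[Y\mathbf b\mid Z_t]\|^2$, is at most $\Lambda$. It follows that $\dim V_t\le\Lambda/\tau$.

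Finally, $\E\|\hat g-g\|^2\le D/n$, so the last claim fails with probability at most $\delta_0/T$. A union bound completes the proof.
\end{proof}

\subsection{Bounding the discarded correlation}

Let $h=\prod_th_t(\xi_t)$, where the $h_t$ are complex functions of norm one, and write $h_{>t}=\prod_{i>t}h_i$. Put $\Delta(h)^2=\sum_t\dist(h_t,H_t)^2$. Call $h$ \emph{$\Lambda$-visible} if
\begin{equation}\label{eq:vis}
|\E[Yuh_{>t}]|\le\Lambda\sqrt{Q_t(u)}\qquad\text{for all }t<T\text{ and }u\in H_{\le t}.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:vis} holds whenever $h_{>t}$ can be replaced, without changing the expectation, by a function of $Z_t$ of norm at most $\Lambda$.

\begin{lemma}\label{lem:sweep}
Suppose that the chain is $\Lambda$-regular, and that some $\Lambda$-visible $h$ has $|\E[Yh]|\ge\gamma$ and $\Delta(h)\le\gamma/4$. With probability at least $1-2\delta_0$, \textsc{Sweep} returns $q:\R^d\to[-1,1]$ with $\E[Yq]\ge\gamma^2/64$.
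\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:var}, and put $V_T=U_T$. Starting from $v_0=1$, decompose orthogonally
\[
v_{t-1}h_t=v_t+u_t+o_t,\qquad v_t\in V_t,\quad u_t\in U_t\cap V_t^\perp,\quad o_t\perp U_t.
\]
Independence of the sites gives $\|v_{t-1}\|^2=\|v_t\|^2+\|u_t\|^2+\|o_t\|^2$. Hence $\|v_t\|\le1$ and $\sum_t\|u_t\|^2\le1$. Telescoping gives
\[
h=v_T+\sum_{t<T}u_th_{>t}+\sum_{t\le T}o_th_{>t}.
\]
We bound the correlation of $Y$ with each of the three terms.

The first is at most $\|g\|$, because $v_T\in U_T$. By visibility and Lemma~\ref{lem:var}, the second is at most
\[
\Lambda\sqrt{3\tau}\sum_t\|u_t\|\le\Lambda\sqrt{3\tau T}=\gamma/4.
\]
For the third, $o_t$ is $v_{t-1}$ times the component of $h_t$ orthogonal to $H_t$, so $\|o_t\|\le\dist(h_t,H_t)$. If $t'>t$, then $o_{t'}h_{>t'}$ lies in $V_t\otimes L^2(\xi_{>t})$, whereas $o_t\perp V_t$. The summands are therefore orthogonal, and their sum has norm at most $\Delta(h)\le\gamma/4$.

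It follows that $\|g\|\ge\gamma/2$. The function $\tilde g=\hat g/\|\hat g\|$ then satisfies
\[
\E[Y\tilde g]=\langle g,\tilde g\rangle\ge\|g\|-2\tau\ge3\gamma/8.
\]
Clipping $\tilde g$ at $\pm8/\gamma$ changes it by at most $(\gamma/8)\E\tilde g^2=\gamma/8$ in $L^1$. Hence $\E[Yq_0]\ge\gamma^2/32$.

Finally, $\E_{x,y}[Yq]$ is an average of $n$ independent variables in $[-1,1]$ with mean $\E[Yq_0]$. We have $n\ge48^4/(\gamma^4\delta_0)$, so by Chebyshev's inequality this average is below $\gamma^2/64$ with probability at most $\delta_0$.
\end{proof}

\subsection{Finding a correlated function}

Let $\mathcal C$ be the set of ranks $r_s$ in parts 1 and 4 of the theorem, and the set of thresholds $\one[s>b]$ in parts 2 and 3. In each case $s$ runs over the stated class of scores. For now, assume that all pairs and examples used by the algorithm are independent.

\begin{lemma}\label{lem:audit}
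If $|\E[Y\phi]|>4\eta$ for some $\phi\in\mathcal C$, then with probability at least $1-3\delta_0$ the list $\mathcal L$ contains a function $q$ with $\E[Yq]\ge\kappa$.
\end{lemma}

\begin{proof}
The chains are $\Lambda$-regular, so it suffices to find a product function that satisfies the conditions of Lemma~\ref{lem:sweep}.

\emph{Diffusion.} Lemma~\ref{lem:gauss} gives $\zeta$ with $\|\zeta\|\le L$ and $|\E[Ye^{i\zeta\cdot x}]|>\gamma$. Take $h_t=\exp(i\zeta\cdot\xi_t/\sqrt T)$, so that $h=e^{i\zeta\cdot x}$. With $a=\|\zeta\|^2/T$, the projection of $h_t$ onto $H_t$ is $e^{-a/2}(1+i\zeta\cdot\xi_t/\sqrt T)$. Thus
\[
\dist(h_t,H_t)^2=1-e^{-a}(1+a)\le a^2/2,\qquad\Delta(h)^2\le\frac{L^4}{2T}\le\frac{\gamma^2}{16}.
\]
Integrating over $g'$ in \eqref{eq:Z} gives
\[
\E\big[e^{i(v/c)\zeta\cdot Z_t}\mid\xi,y\big]=h_{>t}\exp\big(-\tfrac12v(v/c-1)\|\zeta\|^2\big).
\]
So in $\E[Yuh_{>t}]$ we may replace $h_{>t}$ by a function of $Z_t$ of modulus $\exp(\frac12v(v/c-1)\|\zeta\|^2)$. Since $v\le1$ and $v/c<1/\rho$, this modulus is at most $\exp(\frac12(1/\rho-1)L^2)=\Lambda$. Hence $h$ is $\Lambda$-visible.

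\emph{Systematic scan.} Lemma~\ref{lem:product} gives a wave $h$ with $|\E[Yh]|\ge\gamma$. It has $\Delta(h)=0$, and $h_{>t}$ is itself a function of $Z_t$ of norm one.

\emph{Random scan.} Lemma~\ref{lem:product} gives a wave $\psi$ such that $F=\overline{\E\psi}\,\psi$ satisfies $|\E[YF]|\ge\gamma_0$. In particular, $a_j=|\E\psi_j|^2$ is positive for all $j$. The function $l_j=\psi_j/\E\psi_j-1$ has mean zero and $\|l_j\|^2=1/a_j-1$. With $a=\prod_ja_j$, we have the orthogonal expansion
\[
F=\sum_{k\ge0}F_k,\qquad F_k=a\sum_{|W|=k}\prod_{j\in W}l_j.
\]
Its terms decay geometrically, because
\begin{equation}\label{eq:decay}
\sum_k2^k\|F_k\|^2=\prod_ja_j^2(1+2\|l_j\|^2)=\prod_ja_j(2-a_j)\le1.
\end{equation}
So $\|\sum_{k>K}F_k\|\le2^{-K/2}\le\gamma_0/2$, and some $k\le K$ has
\[
|\E[YF_k]|\ge\frac{\gamma_0}{2K+2}=2e^K\gamma.
\]
If $k=0$, then $|\E Y|\ge\kappa$, and we are done because $\mathcal L$ contains the constants $\pm1$.

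Otherwise, consider a random coloring with $T=k$ blocks. Put $L_t=\sum_{j\in B_t}l_j$ and $P=a\prod_tL_t$. The function $P$ consists of those terms of $F_k$ in which $W$ meets every block. Therefore $\|P\|\le\|F_k\|\le2^{-k/2}$. Each term is retained with probability $k!/k^k\ge e^{-K}$. So $X=|\E[YP]|$ lies in $[0,1]$ and has mean at least $2\gamma$ over the coloring, which gives $\Pr(X\ge\gamma)\ge\gamma$. With probability at least $1-\delta_0$, one of the colorings tried has $X\ge\gamma$.

For that coloring, define
\[
h_t=\frac{\sqrt2}{\|L_t\|}\sum_{j\in B_t\cap R}l_j.
\]
Each $h_t$ has norm one and lies in $H_t$, so $\Delta(h)=0$. Averaging $h$ over $R$ gives $2^{-k/2}P/\|P\|$, and hence $|\E[Yh]|\ge X\ge\gamma$.

To check visibility, replace $R$ by its complement within the blocks after $t$. This preserves the law of $(x,y,R)$ and leaves $Yu$ unchanged for $u\in H_{\le t}$. It turns $h_{>t}$ into a function of $(R,x_{R^c})=Z_t$ of norm one. So $h$ is $1$-visible.
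\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

\emph{The outer loop.} We keep the assumption of independent data for the moment. In each round, Lemma~\ref{lem:audit} and the estimates in Algorithm~\ref{alg:main} together fail with probability at most $4\delta_0$. Over all rounds this is at most $\delta/2$. Suppose that no failure occurs.

Every update uses a function $q$ with $|q|\le1$ and $\E[(f-\hat f)q]=\E[Yq]\ge\kappa/2$. Therefore
\[
\|f-\hat f-\kappa q/2\|^2\le\|f-\hat f\|^2-\kappa^2/4,
\]
and clipping does not increase the distance to $f$. The initial squared distance is at most $1/4$, so the algorithm returns after at most $\kappa^{-2}$ updates.

At that point every $q\in\mathcal L$ has $\E[Yq]<\kappa\le\eta$. By Lemma~\ref{lem:audit}, $|\E[Y\phi]|\le4\eta$ for all $\phi\in\mathcal C$. In parts 2 and 3 this extends to all $\phi_{s,\alpha}$, by pointwise limits and convex combinations. Since $\mathcal L$ contains the thresholds of $\hat s$ with both signs, we also have $|\E[Y\phi_{\hat s,\alpha}]|\le\eta$ for all $\alpha$. Integrating gives $|\E[Yr_{\hat s}]|\le\eta$.

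Among all tests with values in $[0,1]$ and mean $\alpha$, the test $\phi_{\hat s,\alpha}$ maximizes $\E[\hat s\phi]$. Thus $\E[\hat s\hat\phi]\ge\E[\hat s\phi]$ for $(\hat\phi,\phi)=(\phi_{\hat s,\alpha},\phi_{s,\alpha})$. By integration, the same holds for $(\hat\phi,\phi)=(r_{\hat s},r_s)$. Use the first choice in parts 2 and 3, and the second in parts 1 and 4. Since $\hat s\le\hat f\le\hat s+\eta$,
\[
\E[f\hat\phi]\ge\E[\hat f\hat\phi]-\eta\ge\E[\hat s\hat\phi]-\eta\ge\E[\hat s\phi]-\eta\ge\E[\hat f\phi]-2\eta\ge\E[f\phi]-6\eta.
\]
As $6\eta=\epsilon$, this is the required guarantee.

\emph{Independence.} In the scans, we wait before each new pair or example until every coordinate has been redrawn. This gives exact independence. In the random scan the expected wait is $O(d\log(2d))$, and by Markov's inequality we may cap the total length at a polynomial with failure probability $\delta/8$.

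Under diffusion, we fix in advance a schedule of $n_0$ pairs and examples, separated by gaps of $\ell_0$ steps. By the Markov property and the chain rule, the Kullback--Leibler divergence of their joint law from the product of their laws is at most $-\frac12n_0d\ln(1-\rho^{2\ell_0})$. By Pinsker's inequality, a gap $\ell_0=O(\log(n_0d/\delta)/(1-\rho))$ makes the total variation distance at most $\delta/2$.

\emph{Unknown marginals.} Every update in a scan is an independent draw from a marginal. Take $O(\beta^{-2}\log(d/\delta))$ draws of each coordinate, and let the cells be the observed values and the open intervals that they delimit. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-\delta/8$ all these intervals have mass at most $\beta/2$.

Let $n_1$ be the cap on the number of steps used by the algorithm with these cells. It does not depend on their masses. From polynomially many further draws, estimate the cell masses of each coordinate to total variation $\beta'=\delta\beta/(16(n_1+d))$, with failure probability $\delta/8$. Let $\tilde\mu$ be the product distribution that has the estimated masses and agrees with $\mu$ conditionally on each cell. Our assumption on cells holds exactly for $\tilde\mu$.

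The labeled walks for $\mu$ and $\tilde\mu$ can be coupled to agree except with probability $(n_1+d)\beta'\le\delta/16$. So the output satisfies the guarantee for $\tilde\mu$. Any two threshold tests of the same score are pointwise ordered. Hence every gain $G_s(\alpha)$ changes by at most twice the total variation distance between $\mu$ and $\tilde\mu$, that is, by at most $2d\beta'\le\epsilon/2$. The guarantee thus holds for $\mu$ with $2\epsilon$, and we run the scans with $\epsilon/2$ in place of $\epsilon$. The running time is bounded in the next subsection. \qed

\subsection{Complexity analysis}\label{sec:complexity}

The basis of $V_t$ is stored as a matrix of coefficients in the basis of $V_{t-1}\otimes H_t$. All basis functions can then be evaluated at a point with $T$ matrix-vector products of size at most $D$. One call of \textsc{Sweep} therefore takes $\poly(d,T,M,\Lambda,1/\gamma,1/\delta)$ operations and evaluations of $\hat f$. To evaluate $\hat f$, we replay at most $\kappa^{-2}$ updates. Each uses either a threshold of the current value or an output of \textsc{Sweep}, and evaluating the latter does not call $\hat f$.

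For the scans, $m$ and $A$ are polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$, and $K=O(\log(A/\eta))$. So all the parameters in Table~\ref{tab} are polynomial or inverse polynomial. For diffusion, $T$ and $1/\gamma$ are polynomial in $1/\epsilon$, and a pair spans at most $1+\ln T/(1-\rho)$ steps. We have $\Lambda\le\eta^{-1/\rho}$ in part 1. In part 2 we have $\rho\ge3/4$ and $1-\rho\le36\eta^2$, so $\Lambda\le\eta^{-48}$. This proves the time bounds in Theorem~\ref{thm}.

We now compare with the query algorithm of \citet{dkktz}.

\begin{corollary}\label{cor}
Let $\mu$ be any product distribution on $\R^d$, and let the labels be arbitrary. Given unlabeled examples and nonadaptive label queries, one can find in time $\poly(d,1/\epsilon,1/\delta)$ a classifier whose error, with probability at least $1-\delta$, is within $\epsilon$ of that of the best halfspace. For $\mu=N(0,I)$, one labeled diffusion with $1-\rho=\epsilon^2/9$ suffices in place of the queries.
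\end{corollary}

\begin{proof}
Build a systematic scan from the coordinates of the unlabeled examples, and query its states. Apply part 3 of Theorem~\ref{thm}, or part 2 for the diffusion, with accuracy $\epsilon/3$. A halfspace of mass $\alpha$ equals $\phi_{s,\alpha}$ almost surely for some linear $s$. The error of $\phi_{\hat s,\alpha}$ exceeds its error by $2(G_s(\alpha)-G_{\hat s}(\alpha))\le2\epsilon/3$. This test is a mixture of two deterministic thresholds of $\hat s$, so one of them is at least as accurate. There are $O(1/\epsilon)$ thresholds, and fresh data select one within $\epsilon/3$ of the best.
\end{proof}

For Gaussian features, this replaces $\poly(d)2^{\poly(1/\epsilon)}$ by $\poly(d,1/\epsilon)$. Our classifier is not a halfspace, so hardness results for proper learners do not apply to it.

Finally, we compare with independent examples, by adapting the parity reduction of \citet{kkms}. Let $\mu$ be uniform on $\{\pm1\}^d$, let $\chi_W$ be the parity of a set $W$ of odd size $k$, and let $f=\frac12+\frac14\chi_W$. For $s=\sum_{j\in W}x_j$, equation \eqref{eq:auc} gives
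\[
\AUC(s)-\tfrac12=\tfrac12\E\big[\chi_W(x)\,\mathrm{sign}(s(x)-s(x'))\big],
\]
where $x$ and $x'$ are independent. Condition on the set of coordinates where they differ. The expectation vanishes unless this set contains $W$, which has probability $2^{-k}$. In that case it is the top Fourier coefficient of majority, whose modulus is $2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge1/\sqrt{2k}$. So one of $\pm s$ has AUC at least $\frac12+2^{-k-1}/\sqrt{2k}$, whereas every score has AUC $\frac12$ when $f\equiv\frac12$.

A version of Theorem~\ref{thm} for independent examples would therefore detect $k$-sparse noisy parities in time $\poly(d,2^k)$. For $k\le\sqrt d$, statistical query algorithms need time $d^{\Omega(k)}$ for that task \citep{blum}.

\section{Conclusion}

We gave a polynomial time algorithm for agnostic AUC maximization under Gaussian and product distributions. It makes no assumption on the labels and uses only the correlation between the examples of a random walk. With a slow diffusion, a systematic scan or label queries, one score matches the whole ROC curve of every linear score, and halfspaces are agnostically learnable in polynomial time.

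The degrees of our polynomials are large, and we have not tested the algorithm experimentally. For the random scan we obtain only the area, because the decay in \eqref{eq:decay} is specific to ranks. Whether the whole curve can be matched under that walk is open. It would also be useful to treat Gibbs samplers for distributions with dependent coordinates.

\end{document}
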